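# A compact outer-approximation for convex mixed-integer programs with analytic nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polyhedral outer-approximation of polylogarithmic size is presented for analytic convex functions of a fixed number of variables. Every function that is convex on a polytope in $R^n$ and real-analytic near it is approximated from below, within $\varepsilon$, by a linear program with $O(\log^a(1/\varepsilon))$ continuous variables and constraints. The exponent $a$ depends only on $n$, and no curvature condition or conic representation is assumed. For polynomials of fixed degree in a fixed number of variables, the program can be built in randomized polynomial time. Consequently, a convex polynomial program of the Duran–Grossmann class, with fixed degree and a fixed number of continuous variables, has a mixed-integer linear master program of polynomial size, with no new integer variables, whose optimal integer assignments are all optimal in the original problem.

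*Key words:* Mixed-integer nonlinear programming, outer-approximation, extended formulations, convex polynomials, analytic functions.

## 1. Introduction

This paper is concerned with mixed-integer nonlinear programs (MINLP) of the form

$$z=\min\{c^Ty+f(x):\ g(x)+By\le 0,\ x\in X,\ y\in U\}.\tag{P}$$

Here $X\subset R^n$ is an $n$-dimensional polytope, $U$ is the set of integer points of a polytope in $R^m$, and $f$ and the components of $g$ are convex on $X$.

Duran and Grossmann [9] proposed to solve $P$ by exchanging its nonlinear functions for polyhedral ones. Their mixed-integer linear (MILP) master program has one set of linearizations for every feasible integer assignment, and they identified its growth as a likely bottleneck [9, Section 8]. The question studied here is whether the exchange can be made once, at polynomial cost, and without new integer variables.

Linearizations alone cannot achieve this, because their number grows as a power of $1/\varepsilon$ at accuracy $\varepsilon$. Auxiliary continuous variables are known to help [16, 20, 25]. Ben-Tal and Nemirovski [5] used them to approximate a second-order cone at a cost proportional to $\log(1/\varepsilon)$, and Vielma, Ahmed and Nemhauser [26] applied that construction to mixed-integer programs.

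The same bound holds for compact sets with a second-order cone representation. By results of Scheiderer, these include compact convex semialgebraic sets in the plane [22] and those with a Nash-smooth boundary of strictly positive curvature [23]. Polylogarithmic formulations are also known for the standard cyclic polytopes of fixed dimension [6].

These results do not cover general convex polynomials in several variables, whose Hessians may lose rank on complicated sets. Sos-convex polynomials have semidefinite representations [15]. However, not every convex polynomial is sos-convex [1], and already the $3\times3$ semidefinite cone has no second-order cone representation [10]. Auxiliary variables also have known limits, both for generic polygons [12] and for semidefinite constraints of growing order [7, 11].

It is shown below that in fixed dimension analyticity alone suffices for a polylogarithmic bound. This appears to be new even for convex polynomials.

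The construction combines three ideas.

1. The graph of $f$ is covered, at a geometric sequence of scales, by parallelepipeds that follow its local shape. Each one is obtained from its parent by one of finitely many affine maps, so a point of the graph is described by a word of length $O(\log(1/\varepsilon))$.
2. The linear program enumerates only short windows of that word. Distant parts of the graph therefore share the same variables.
3. The dependence on earlier letters is imposed through linear relaxations of small Boolean formulas. A fractional solution can violate such a formula only by departing from the correct word at a much coarser scale, where it loses more than it gains.

Several ingredients have precedents. Sharing variables among distant patches underlies the work of Shitov [24] and of Kwan, Sauermann and Zhao [18]. The link between formulas and extended formulations comes from Hrubeš [17] and Göös, Jain and Watson [14]. The estimates of Section 4 are versions of the engulfing property of convex functions [8, 13]. Random thresholds that keep a point away from cell boundaries at all scales are used in metric geometry [21].

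Sections 2 and 3 state the approximation theorem and derive the master program. Sections 4 to 9 prove the theorem, and Section 10 compares it with approximation in the original variables.

## 2. Outer-approximation

A polytope $Q\subset X\times R$ will be called an *$\varepsilon$-outer-approximation* of $f$ if

$$(x,f(x))\in Q\ \text{ for all }x\in X,\qquad \mu\ge f(x)-\varepsilon\ \text{ for all }(x,\mu)\in Q.\tag{1}$$

Its *size* is the number of variables and constraints in a linear system that projects onto $Q$. All variables are continuous. Logarithms are to base 2.

**Theorem 1.** *For every $n$ there is an exponent $a(n)$ with the following property. Let $X\subset R^n$ be an $n$-dimensional polytope, and let $f$ be convex on $X$ and real-analytic on a neighborhood of $X$.*

*(i) There is $C=C(f,X)$ such that, for $0<\varepsilon\le 1/2$, $f$ has an $\varepsilon$-outer-approximation of size at most $C\log^{a(n)}(1/\varepsilon)$.*

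*(ii) If $f$ is a polynomial of degree at most $d$ with $|f|\le1$ on $X$, then $C$ depends only on $d$ and $X$.*

*(iii) Fix $n$ and $d$. Given rational $X$ and $\varepsilon$, a rational polynomial $f$ of degree at most $d$ that is convex on $X$, and an integer $k\ge1$, a randomized algorithm produces a rational linear system in time polynomial in the input length and $k$. Its projection always contains the graph of $f$, and is an $\varepsilon$-outer-approximation with probability at least $1-2^{-k}$.*

By a theorem of Balas [2], the convex hull of finitely many nonempty polytopes in fixed dimension has size at most a constant times the sum of their sizes. This gives a geometric form of the theorem.

**Corollary 1.** *A convex body in $R^{n+1}$ with real-analytic boundary is contained in a polytope of size $O(\log^{a(n)}(1/\varepsilon))$ that lies within distance $\varepsilon$ of it.*

**Proof.** In suitable orthonormal coordinates, the boundary is locally the graph of an analytic convex function $f$ over a cube. If the cube is small, the body contains $\{(x,\mu):f(x)\le\mu\le\max f\}$. Finitely many such graphs cover the boundary. Intersect an outer-approximation of each with $\mu\le\max f$, and take the convex hull. □

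The same theorem reduces Theorem 1 to the cube $I=[-1,1]^n$. Every point of a simplex has a relative neighborhood that is a parallelepiped contained in the simplex. By triangulation and compactness, $X$ is therefore a finite union of parallelepipeds. For rational $X$ and fixed $n$, these are found in polynomial time by copying one fixed cover of the standard simplex. Since $f$ is convex, the convex hull of outer-approximations on the pieces satisfies (1).

## 3. Master program

Suppose that $f$ and each $g_i$ in program $P$ is an affine function plus a sum of terms $f_j(\Lambda_jx)$, with $\nu$ terms in all. Each $\Lambda_j$ is an affine map into a space of dimension at most $n_0$. Each $f_j$ satisfies the hypotheses of Theorem 1 on a polytope containing $\Lambda_jX$. The numbers $n$ and $m$ are unrestricted.

Let $Q_j$ be an $(\varepsilon/\nu)$-outer-approximation of $f_j$. The master program $M_\varepsilon$ is obtained by replacing the $j$-th term by a variable $\mu_j$ and imposing $(\Lambda_jx,\mu_j)\in Q_j$.

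To measure the accuracy needed for an exact answer, define

$$\operatorname{viol}(y)=\min_{x\in X}\ \max\Big\{c^Ty+f(x)-z,\ \max_i\,(g(x)+By)_i\Big\},\qquad y\in U.$$

The first entry is omitted if $P$ is infeasible. By compactness, $\operatorname{viol}(y)>0$ exactly when $y$ is not part of an optimal solution. Let $\varepsilon_0$ be the least positive value of $\operatorname{viol}$, or 1 if there is none. The following theorem relates the two programs and needs no constraint qualification.

**Theorem 2.** *(i) $M_\varepsilon$ is a MILP relaxation of $P$ with the same integer variables. Its feasible solutions violate each constraint of $P$, and underestimate the objective, by at most $\varepsilon$. The $j$-th term contributes at most $C_j\log^{a}(\nu/\varepsilon)$ to its size, where $a$ depends only on $n_0$, and $C_j$ only on $f_j$ and its polytope.*

*(ii) If $\varepsilon<\varepsilon_0$, then $M_\varepsilon$ is feasible if and only if $P$ is, and the integer part of every optimal solution of $M_\varepsilon$ is optimal in $P$.*

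*(iii) Fix $n$ and $d$. If the data are rational and $f,g_i$ are polynomials of degree at most $d$ that are convex on $X$, a master program with the properties in (ii) can be built in randomized polynomial time, with success probability at least $3/4$.*

**Proof.** A feasible point of $P$ extends to $M_\varepsilon$ by setting $\mu_j=f_j(\Lambda_jx)$. Conversely, $\mu_j\ge f_j(\Lambda_jx)-\varepsilon/\nu$ holds throughout $M_\varepsilon$. Together with Theorem 1 this gives (i). An optimal solution of $M_\varepsilon$ therefore has $\operatorname{viol}(y)\le\varepsilon$, which gives (ii).

For (iii), treat each of $f,g_i$ as one term. Points of $U$ have polynomial encoding length. After fixing $y$, and an optimal assignment if there is one, the number $\operatorname{viol}(y)$ is defined by a first-order formula over the reals. This formula has boundedly many variables, bounded degree, and integer coefficients of polynomial length $\tau$.

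Quantifier elimination [3, Theorem 14.16] yields an equivalent quantifier-free formula whose polynomials have bounded degree and coefficients of length $O(\tau)$. The number $\operatorname{viol}(y)$ is a root of a nonzero one of these polynomials. Hence $\varepsilon_0\ge2^{-O(\tau)}$. Now apply Theorem 1(iii) to every term, with $k=2+\lceil\log\nu\rceil$. □

**Remark 1.** Let $g$ be an integer polynomial of fixed degree in a fixed number of variables, convex on a box. A $\frac12$-outer-approximation, together with $\mu\le0$, describes exactly the integer points of the box that satisfy $g\le0$. Its size is polynomial in the encoding length of $g$ and of the box.

## 4. Bounding properties

In the proof of Theorem 1 it will be assumed that $X=I$. Vector norms are maximum norms unless stated otherwise. For $x,v\in I$ put

$$\ell_v(x)=f(v)+\nabla f(v)^T(x-v),\qquad D(x,v)=f(x)-\ell_v(x),\qquad h_v(x,\mu)=\mu-\ell_v(x).$$

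Thus $h_v\ge0$ is the usual linearization at $v$. After subtracting $\ell_0$ and rescaling $f$ and $\varepsilon$,

$$f(0)=0,\qquad\nabla f(0)=0,\qquad 0\le D\le1.\tag{2}$$

The scale factor depends only on $n,d$ in part (ii), and has polynomial encoding length in part (iii).

For $0\le\lambda\le1$ let

$$G(x,v,\lambda)=(x-v)^T\nabla^2f(v+\lambda(x-v))(x-v)\ge0.$$

Then $D(x,v)=\int_0^1(1-\lambda)G\,d\lambda$ and $D(v,x)=\int_0^1\lambda G\,d\lambda$. The next lemma takes the place of a curvature assumption.

**Lemma 1.** *There is $\kappa\ge1$ such that $G(x,v,\lambda)\le\kappa D(x,v)$ for all $x,v\in I$ and $\lambda\in[0,1]$. For polynomials of degree at most $d$, $\kappa$ depends only on $d$.*

**Proof.** For polynomials, this is the equivalence of the norms $\max|G|$ and $\int_0^1(1-\lambda)|G|$ on univariate polynomials of degree at most $d$.

In general the curve selection lemma [19] is used: every point in the closure of a semianalytic set is the value at $\tau=0$ of an analytic arc that lies in the set for small $\tau>0$. If no $\kappa$ exists, the semianalytic set

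$$\{(x,v,\lambda,e)\in I\times I\times[0,1]\times(0,1]:\ D(x,v)<e\,G(x,v,\lambda)\}$$

has a limit point with $e=0$. Take an arc $(x(\tau),v(\tau),\lambda(\tau),e(\tau))$ issuing from that point.

The function $G(x(\tau),v(\tau),\lambda)$ is analytic near $\{0\}\times[0,1]$ and is not identically zero. It can thus be written as $\tau^jG_1(\tau,\lambda)$, where $G_1$ is analytic and $G_1(0,\cdot)$ is nonnegative and not identically zero. Divide the defining inequality by $\tau^j$ and let $\tau\downarrow0$. This gives $\int_0^1(1-\lambda)G_1(0,\lambda)\,d\lambda\le0$, a contradiction. □

Take $\kappa$ to be a power of two. Integration of Lemma 1 gives

$$D(v,x)\le\kappa D(x,v),\qquad D(v+\lambda(x-v),v)\le\kappa\lambda^2D(x,v).\tag{3}$$

Define the convex sets $S(o,t)=\{x\in I:D(x,o)\le t\}$, and let $K=4(1+\kappa)$.

**Lemma 2.** *(a) $o+\lambda(S(o,t)-o)\subseteq S(o,\lambda t)$ for $0\le\lambda\le1$.*

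*(b) If $x,v\in S(o,t)$, then $D(x,v)\le Kt$.*

*(c) If $x,v,x'\in S(o,t)$ and $D(x,v)\le\gamma t$ with $0<\gamma\le1$, then $|D(x',x)-D(x',v)|\le2K^3\sqrt\gamma\,t$.*

**Proof.** Part (a) follows from convexity of $D(\cdot,o)$.

For (b), let $e=(x+v)/2$. Then $D(x,e)+D(v,e)=D(x,o)+D(v,o)-2D(e,o)\le2t$. By (3),

$$D(x,v)\le(\nabla f(x)-\nabla f(v))^T(x-v)=2\,[D(x,e)+D(e,x)+D(v,e)+D(e,v)]\le Kt.$$

For (c), let $x''=v+\sqrt\gamma\,(x'-v)$. By (b) and (3), the points $x,v,x''$ lie in $S(v,K^2\gamma t)$. By (b) again, the affine function $D(\cdot,x)-D(\cdot,v)$ has absolute value at most $K^3\gamma t$ at both $v$ and $x''$. Extrapolation to $x'$ multiplies this bound by at most $2/\sqrt\gamma$. □

## 5. Local coordinates

A *frame* with center $o\in I$ and height $t>0$ is an invertible affine map

$$\Phi(\xi,\eta)=(o+A\xi,\ \alpha+\beta^T\xi+t\eta).$$

Put $\rho=1/(16n^2)$. The frame is *adapted* if the following hold:

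- $S(o,t)\subseteq o+AI$;
- $S(o,t)$ contains a translate of $\rho AI$;
- $|\alpha+\beta^T\xi-\ell_o(o+A\xi)|\le t$ for $\xi\in I$.

By (2), the identity is an adapted frame of height 1. For $x\in I$ write $\varphi(x)=(\xi(x),\eta(x))=\Phi^{-1}(x,f(x))$. Let

$$Z=[-2,2]^{n+1},\qquad H=4+8K/\rho,\qquad H_1=2H/\rho.$$

**Lemma 3.** *Let $\Phi$ be adapted.*

*(a) For $v\in S(o,2t)$, the affine function $h_v\circ\Phi$ has absolute value at most $Ht$ on $Z$, and is therefore $Ht$-Lipschitz.*

*(b) For $x\in S(o,t)$, one has $\varphi(x)\in Z$.*

*(c) For $x\in S(o,t)$ and $0<\delta\le\rho$, there is $x'\in S(o,t)$ with $\xi(x')\in\delta\mathbb Z^n$ and $|\varphi(x)-\varphi(x')|\le H_1\delta$. Consequently $|D(x,v)-D(x',v)|\le HH_1\delta t$ for all $v\in S(o,2t)$.*

**Proof.** By Lemma 2(b), the function $\ell_o-\ell_v=D(\cdot,v)-D(\cdot,o)$ has absolute value at most $2Kt$ on $S(o,t)$. In the coordinates $\xi$ this set contains a cube of radius $\rho$ inside $I$. The function is therefore bounded by $8Kt/\rho$ for $\xi\in2I$. Now

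$$h_v\circ\Phi=t\eta+(\alpha+\beta^T\xi-\ell_o)+(\ell_o-\ell_v),$$

and each of the first two terms is bounded by $2t$ on $Z$. This proves (a). Part (b) is immediate from the definition.

For (c), contract the same cube towards $\xi(x)$ by the factor $\delta/\rho$. The contracted cube lies in $\xi(S(o,t))$ and contains a grid point within $2\delta/\rho$ of $\xi(x)$. The gradient of $\eta$ with respect to $\xi$ at a point $v$ is $-1/t$ times the $\xi$-gradient of $h_v\circ\Phi$. By (a), $\eta$ is thus $H$-Lipschitz on $\xi(S(o,t))$. The last assertion follows from (a), since $D(x,v)=h_v(\Phi(\varphi(x)))$. □

An adapted frame will now be refined to height $\theta t$, where $\theta\le1/4$ is a power of two. Put $\delta_0=\theta/K_0$, where $K_0\ge8\kappa HH_1$ is a large power of two depending only on $n,\kappa$.

The refinement uses approximate values, marked by a tilde and computed by one fixed deterministic rule. The quantities $D/t$ and $\eta$, and the coefficients of the function $\psi$ below, are computed with error at most $\delta$. The number $\delta\le\delta_0/2$ is chosen in Section 7, and the rule is given in Section 9.

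A point $x$ is *accepted* if $x\in I$ and $\tilde D(x,o)\le3t/2$. Points of $S(o,t)$ are accepted, and accepted points lie in $S(o,2t)$. The *pivots* of the frame are the accepted points with $\xi(x)\in\delta_0\mathbb Z^n\cap I$, ordered lexicographically by $\xi$. There are at most $\nu_0=(1+2/\delta_0)^n$ of them. By Lemma 3(c),

$$\text{every }x\in S(o,t)\text{ has a pivot }o'\text{ with }D(o',x)\le\theta t/(8\kappa).\tag{4}$$

To each pivot $o'=o+A\zeta$ is attached an affine map, called its *digit*,

$$\sigma(\xi,\eta)=(\zeta+N\xi,\ \pi_0+\pi^T\xi+\theta\eta).\tag{5}$$

To define it, form the set

$$\Gamma=\{\xi\in\delta_0\mathbb Z^n\cap K^2I:\ o'+A\xi\in I,\ \tilde D(o'+A\xi,o')\le3\theta t/2\}.$$

Let $e+E$ be the largest ellipsoid in $\operatorname{conv}\Gamma$, with $E$ centered at the origin. Write $E$ as the image of the Euclidean unit ball under $N_0/(7n)$, where $N_0$ is lower triangular with positive diagonal. Round the entries of $N_0$ to the nearest multiples of $\delta_0$ to obtain $N$. Thus $N$ depends only on $\Gamma$. Round in the same way the computed coefficients of

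$$\psi(\xi)=-h_{o'}(\Phi(\zeta+N\xi,0))/t$$

to obtain $\pi_0$ and $\pi$.

**Lemma 4.** *If $K_0$ is large enough, the digit is well defined, and $\Phi\circ\sigma$ is an adapted frame with center $o'$ and height $\theta t$. The entries of $\zeta,N,\pi_0,\pi$ are bounded by a number $K_1$ depending only on $n,\kappa$.*

**Proof.** Let $S'=A^{-1}(S(o',\theta t)-o')$. If $x\in S(o',\theta t)$, then $x$ and $o$ both lie in $S(o',2\kappa t)$, so $D(x,o)\le2\kappa Kt$. Lemma 2(a) gives $S'\subseteq(2\kappa K+1)I\subseteq K^2I$.

Also $S(o,t)\subseteq S(o',2Kt)$ by Lemma 2(b). Hence, by Lemma 2(a), $S'$ contains a cube $\xi^\circ+\rho'I$ with $\rho'=\rho\theta/(2K)$. Take $K_0$ so large that $\delta_0\le\rho'/2$.

The error bound and Lemma 2(a) give $S'\cap\delta_0\mathbb Z^n\subseteq\Gamma\subseteq2S'$. Every point whose $\delta_0$-neighborhood lies in $S'$ therefore belongs to $\operatorname{conv}\Gamma$. This applies to the cube $\xi^\circ+(\rho'/2)I$, and to $(\xi+\xi^\circ)/2$ for each $\xi\in S'$. So $\operatorname{conv}\Gamma$ has full dimension, and

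$$\tfrac12\operatorname{conv}\Gamma\subseteq S'\subseteq2\operatorname{conv}\Gamma-\operatorname{conv}\Gamma.$$

John's theorem gives $\operatorname{conv}\Gamma\subseteq e+nE$. Since $0\in\Gamma$, it follows that $\operatorname{conv}\Gamma\subseteq2nE$. Consequently $S'\subseteq6nE\subseteq\frac67N_0I$, and $S'$ contains a translate of $\frac12E\supseteq N_0I/(14n^{3/2})$.

The semi-axes of $E$ lie between $\rho'/(2n)$ and $\sqrt n\,K^2$. The ratio $\delta_0/\rho'=2K/(\rho K_0)$ is independent of $\theta$. For large $K_0$, therefore, $N_0^{-1}N$ is within $1/8$ of the identity in operator norm, and

$$\tfrac78N_0I\subseteq NI\subseteq\tfrac98N_0I.$$

This gives the first two conditions for an adapted frame. The expression in the third condition equals $t\,|\pi_0+\pi^T\xi-\psi(\xi)|$, which is at most $(n+1)\delta_0t\le\theta t$ on $I$.

The upper bound on the semi-axes bounds $N$, and Lemma 3(a) then bounds $\pi_0$ and $\pi$. □

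Let $\Sigma$ be the set of all maps (5) with $N$ invertible and lower triangular, and with the entries of $\zeta,N,\pi_0,\pi$ in $\delta_0\mathbb Z\cap[-K_1,K_1]$. Since $K_0$ and $K_1$ do not depend on $\theta$, a value $\theta=\theta(n,\kappa)$ can now be fixed so small that

$$|\Sigma|\le\theta^{-2(n+2)^2}.\tag{6}$$

## 6. A linear system for long words

This section does not involve the function $f$. Let $\mathcal R$ be a finite family of boxes in $Z$, let $L$ be a positive integer, and let $0<\gamma\le H$. For $0\le s<L$, $R\in\mathcal R$ and $\sigma\in\Sigma$, let $T_{s,R,\sigma}$ be a true-or-false *test* on words $u_1\cdots u_s\in\Sigma^s$. Each test is either constant or an AND/OR formula with at most $F\ge1$ leaves, every leaf being a statement "$u_j=\sigma'$".

A point $\varphi_0\in Z$ is *encodable* if there are a word $u\in\Sigma^L$, points $\varphi_1,\dots,\varphi_L\in Z$, and boxes $R_s\in\mathcal R$ such that, for $s<L$,

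$$\varphi_s\in R_s,\qquad\varphi_s=u_{s+1}(\varphi_{s+1}),\qquad T_{s,R_s,u_{s+1}}(u_1\cdots u_s)\text{ is true}.$$

An affine function $h$ is *tracked* if there is a word $u\in\Sigma^L$ for which the functions $h_s=h\circ u_1\circ\cdots\circ u_s$ satisfy:

(T1) $|h_s|\le H\theta^s$ on $Z$, for $0\le s\le L$.

(T2) If $T_{s,R,\sigma}(u_1\cdots u_s)$ is true and $\sigma\ne u_{s+1}$, then $h_s\ge\gamma\theta^s$ on $R$.

Let $w$ be the least positive integer with

$$\theta^w\le\gamma/(2HF).\tag{7}$$

A *state* of level $s$ is a triple $\omega=(W,R,\sigma)$. The *window* $W$ assigns digits to the last $\min(s,w)$ of the positions $1,\dots,s$, and $\sigma$ is the digit in position $s+1$. The *next window* consists of the last $\min(s+1,w)$ digits of $W\sigma$.

Substituting $W$ into $T_{s,R,\sigma}$ and simplifying leaves either a constant or a formula $T_\omega$ in the positions $j\le s-w$. States that yield the constant false are discarded. Let $\Omega_s$ be the set of remaining states of level $s$.

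In $T_\omega$, replace each leaf "$u_j=\sigma'$" by a nonnegative variable $\chi_{j,\sigma'}$, each OR by a sum, and each AND by a minimum. Call the resulting concave function $\hat T_\omega$. A lower bound on it is expressed by $O(F)$ linear inequalities, with one variable for each gate.

If $T_\omega$ is true on a word, then $\hat T_\omega\ge1$ at the indicator vector of that word. If it is false on $u$, then

$$\hat T_\omega(\chi)\le F\sum_{j\le s-w}\ \sum_{\sigma'\ne u_j}\chi_{j,\sigma'}\qquad\text{for all }\chi\ge0.\tag{8}$$

To see this, keep one false input of every false AND and all inputs of every false OR. This bounds $\hat T_\omega$ by a sum of at most $F$ false leaves.

For an affine map $h(\varphi)=h^0+h^1\varphi$, write $h[\lambda,\varphi]=\lambda h^0+h^1\varphi$. Each state receives variables $\lambda_\omega\ge0$, $\chi^\omega\ge0$ and $\varphi_\omega,\varphi_\omega^+\in R^{n+1}$. They are subject to

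$$(x,\mu)=\sum_{\omega\in\Omega_0}\varphi_\omega,\qquad\sum_{\omega\in\Omega_s}\lambda_\omega=1\quad(0\le s<L),\tag{9}$$

$$\varphi_\omega\in\lambda_\omega R,\qquad\varphi^+_\omega\in\lambda_\omega Z,\qquad\varphi_\omega=\sigma[\lambda_\omega,\varphi_\omega^+],\tag{10}$$

$$\sum_{\substack{\omega\in\Omega_{s-1}\\ \text{next window }W}}(\lambda_\omega,\varphi_\omega^+)=\sum_{\substack{\omega\in\Omega_s\\ \text{window }W}}(\lambda_\omega,\varphi_\omega)\qquad(1\le s<L,\ \text{all }W),\tag{11}$$

$$\sum_{\omega\in\Omega_s}\chi^\omega_{j,\sigma'}=\sum_{\substack{\omega\in\Omega_{j-1}\\ \sigma=\sigma'}}\lambda_\omega\qquad(s<L,\ 1\le j\le s-w,\ \sigma'\in\Sigma),\tag{12}$$

$$\lambda_\omega\le\hat T_\omega(\chi^\omega).\tag{13}$$

Constraint (13) is omitted for states that yield the constant true. For fixed $n$, the size of the system is

$$O\big(L\,|\mathcal R|\,|\Sigma|^{w+1}(F+L|\Sigma|)\big).\tag{14}$$

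The following lemma is the central step of the proof.

**Lemma 5.** *The projection of (9)–(13) onto $(x,\mu)$ contains every encodable point. On this projection, every tracked function satisfies $h\ge-H\theta^L$.*

**Proof.** Given an encodable point, select at each level the state determined by its word and its box. For that state put $\lambda_\omega=1$, $\varphi_\omega=\varphi_s$ and $\varphi_\omega^+=\varphi_{s+1}$, and let $\chi^\omega$ indicate the earlier digits. Set the variables of all other states to zero. This solves (9)–(13).

Now take any solution, and let $h$ be tracked by $u$. Call $\lambda_\omega$ the weight of $\omega$. Let $p_j$ be the total weight of the states in $\Omega_{j-1}$ with $\sigma\ne u_j$, and put $p_j=0$ for $j\le0$. By (11), at every level whose windows contain position $j$, the states that differ from $u$ in that position also have weight $p_j$.

Let $W_s$ be the window of $u$ at level $s$. For $s<L$ put

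$$V_s=\sum_{\substack{\omega\in\Omega_s\\ \text{window }W_s}}h_s[\lambda_\omega,\varphi_\omega].$$

By (11),

$$V_{s+1}=\sum_{\substack{\omega\in\Omega_s\\ \text{next window }W_{s+1}}}h_{s+1}[\lambda_\omega,\varphi^+_\omega],$$

and this formula also serves to define $V_L$. Then $V_0=h(x,\mu)$, and $V_L\ge-H\theta^L$ by (T1).

Compare the two sums over $\Omega_s$. A state that occurs in both has $\sigma=u_{s+1}$, and by (10) it contributes equally to both.

A state that occurs only in the second sum differs from $u$ in position $s+1-w$. By (T1), these states contribute at most $H\theta^{s+1}p_{s+1-w}$.

A state that occurs only in the first sum has window $W_s$ and $\sigma\ne u_{s+1}$. These states have total weight at least $p_{s+1}-\sum_{j\le s}p_j$. If the test of such a state is true on $u_1\cdots u_s$, it contributes at least $\gamma\theta^s\lambda_\omega$, by (T2). Otherwise it contributes at least $-H\theta^s\lambda_\omega$. By (8), (12) and (13), the states of this last kind have total weight at most $F\sum_{j\le s-w}p_j$.

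It follows that

$$V_s-V_{s+1}\ge\gamma\theta^s\Big(p_{s+1}-\sum_{j\le s}p_j\Big)-2HF\theta^s\sum_{j\le s-w}p_j-H\theta^{s+1}p_{s+1-w}.$$

Sum over $0\le s<L$. Since $\theta\le1/4$, the coefficient of each $p_j$, $1\le j\le L$, is at least

$$\theta^j\Big(4\gamma-\tfrac43\gamma-\tfrac83HF\theta^w-H\theta^w\Big).$$

This is nonnegative by (7). Hence $V_0\ge V_L$. □

## 7. Algorithm

The construction for a function satisfying (2) can now be stated. From here on, implied constants may depend on $f$, but not on $\varepsilon$.

*Step 1.* Let $L\ge2$ be least with $H\theta^L\le\varepsilon/2$. Choose a set $\Theta$ of at least $2\nu_0L$ equally spaced dyadic numbers in $[\theta/(4\kappa),\theta/(2\kappa)]$, with spacing $4\Delta$ of order $1/L$. Choose powers of two $\gamma$ and $\delta$, both of order $L^{-2}$, such that

$$4K^3\sqrt\gamma+\delta\le\Delta,\qquad H(H_1+4)\delta\le\gamma,\qquad\delta\le\delta_0/2.\tag{15}$$

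Let $\mathcal R$ be the family of boxes

$$R_q=\{\varphi\in Z:|\varphi-q|\le(H_1+1)\delta\},\qquad q=(\xi_q,\eta_q)\in\delta\mathbb Z^{n+1}\cap Z.$$

*Step 2.* Draw thresholds $r_0,\dots,r_{L-1}$ independently and uniformly from $\Theta$. Consider a word for which $\Phi=u_1\circ\cdots\circ u_s$ is an adapted frame. Its height is $t=\theta^s$. Put $x_q=o+A\xi_q$. The test $T_{s,R_q,\sigma}$ is true on this word if and only if

(a) $x_q$ is accepted and $|\eta_q-\tilde\eta(x_q)|\le2\delta$, and

(b) some pivot $o'$ satisfies $\tilde D(o',x_q)\le r_st$, and $\sigma$ is the digit of the first such pivot.

On other words the value of the test is immaterial.

*Step 3.* Express the tests as formulas, as described in Section 9, and form the system (9)–(13).

*Step 4.* Let $Y=I\cap\delta'\mathbb Z^n$, where $\delta'=\varepsilon/(2HH_1)$. Perform Steps 2 and 3 independently $J=\lceil\log|Y|\rceil+k$ times. Impose all $J$ systems on the same $(x,\mu)$, together with $x\in I$. Let $Q$ be the projection.

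## 8. Validity and accuracy

The first lemma shows that the construction never cuts off a point of the graph.

**Lemma 6.** *For every choice of thresholds and every $x\in I$, the point $(x,f(x))$ is encodable.*

**Proof.** The word is built inductively, so that the current frame is adapted and $x\in S(o,t)$. This holds for the empty word.

Take $x'$ from Lemma 3(c). Put $\xi_q=\xi(x')$, and let $\eta_q$ be a nearest multiple of $\delta$ to $\eta(x')$. Then $q\in Z$, condition (a) of Step 2 holds, and $\varphi(x)\in R_q$.

By (4), and because $\delta\le\theta/(8\kappa)$, some pivot satisfies $\tilde D(o',x')\le r_st$. Append the digit of the first such pivot, so that the test is true. By (3) and Lemma 3(c),

$$D(x,o')\le\kappa(r_s+\delta)t+HH_1\delta t\le\big(\tfrac12+\tfrac18+\tfrac18\big)\theta t.$$

Thus $x\in S(o',\theta t)$, and Lemma 4 continues the induction. The successive local coordinates of $(x,f(x))$ lie in $Z$ by Lemma 3(b). □

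The second lemma shows that a single system enforces any given linearization with substantial probability.

**Lemma 7.** *For each $v\in I$, the function $h_v$ is tracked with probability at least $1/2$.*

**Proof.** Build a word $u$ so that each frame is adapted and $v\in S(o,t)$. At level $s$, append the digit of the first pivot satisfying the exact inequality $D(o',v)\le r_st$. Such a pivot exists by (4). By (3), $D(v,o')\le\theta t/2$, so the induction continues. Lemma 3(a) gives (T1).

Call level $s$ *safe* if $|D(o',v)-r_st|>\Delta t$ for all its pivots. These pivots are determined by $r_0,\dots,r_{s-1}$, and each of them excludes at most one value of $r_s$. A given level is therefore unsafe with probability at most $1/(2L)$. With probability at least $1/2$, all levels are safe.

Assume this, and suppose that $T_{s,R_q,\sigma}(u_1\cdots u_s)$ is true with $\sigma\ne u_{s+1}$. The points $x_q$ and $v$ and all pivots lie in $S(o,2t)$. If $D(x_q,v)\le2\gamma t$, then Lemma 2(c) and (15) give

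$$|\tilde D(o',x_q)-D(o',v)|\le(4K^3\sqrt\gamma+\delta)t\le\Delta t$$

for every pivot. By safety, $x_q$ and $v$ would then select the same pivot, contrary to $\sigma\ne u_{s+1}$. Hence $D(x_q,v)>2\gamma t$.

Condition (a) of Step 2 places every point of $R_q$ within $(H_1+4)\delta$ of $\varphi(x_q)$. By Lemma 3(a) and (15),

$$h_v\circ\Phi\ge D(x_q,v)-H(H_1+4)\delta t\ge\gamma t\qquad\text{on }R_q.$$

This is (T2). □

## 9. Implementation considerations

It remains to bound the size of the formulas. Circuits below are Boolean and have fan-in two. Comparison of $b$-bit integers, and addition of $b$ such integers, have standard circuits of depth $O(\log b)$. Beame, Cook and Hoover [4] proved the same for the product of $b$ such integers. All these circuits can be constructed in time polynomial in $b$.

**Lemma 8.** *The approximate values of Section 5 can be chosen so that all tests have formulas with $F=O(L^{a_1})$ leaves, where $a_1$ depends only on $n$.*

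**Proof.** The test is computed in three stages, each of depth at most a multiple of $\log L$ plus a constant. The multiple will depend only on $n$.

First the frame is computed. In the coordinates $(1,\xi,\eta)$, each digit is a lower triangular matrix of order $n+2$ whose entries come from a fixed finite set of dyadic numbers. An entry of a product of $s$ such matrices is a sum over monotone sequences of indices. There are at most $(s+1)^{n+1}$ such sequences, and each contributes a product of $s$ constants. This has the required depth. All points at which the test needs $f$ or $\nabla f$ are then dyadic, with $O(L)$ binary places.

Next, $f$ and $\nabla f$ are evaluated to $b$ binary places. Divide $I$ into a fixed number of dyadic subcubes. Take them so small that, after scaling each to $I$, the Taylor coefficients of degree $j$ of $f$ and $\nabla f$ are $O(2^{-j})$. Truncate at degree $O(b)$, and round the coefficients to $O(b)$ places. Evaluation then consists of selecting a subcube and summing $O(b^n)$ products, each of $O(b)$ numbers with $O(b)$ bits.

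In an adapted frame the entries of $A$ are at most $1/\rho$ in absolute value, because a translate of $\rho AI$ lies in $I$. Also $t\ge\theta^L$, and $\delta$ has order $L^{-2}$. Some $b=O(L)$ therefore gives the accuracy required in Section 5.

Finally, the test involves only a constant number of points, which are treated in parallel. The pivots and the sets $\Gamma$ are found by comparisons, and the map $\Gamma\mapsto N$ is a fixed finite table. The remaining operations are inner products, roundings, comparisons, and divisions by powers of two.

Unfolding the circuit gives a formula with $O(L^{a_1})$ leaves. Push the negations to the leaves, and replace "$u_j\ne\sigma'$" by the OR of the other possibilities. This costs at most the constant factor $|\Sigma|$. □

**Proof of Theorem 1.** By Lemmas 5 and 6, $Q$ contains the graph of $f$. It is bounded because $Q\subseteq Z$.

By Lemma 7, with probability at least $1-|Y|2^{-J}\ge1-2^{-k}$, each $h_v$ with $v\in Y$ is tracked in at least one of the $J$ systems. Assume this, and let $(x,\mu)\in Q$. Lemma 3(c), applied to the identity frame, gives $v\in Y$ with $D(x,v)\le\varepsilon/2$. By Lemma 5,

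$$\mu\ge\ell_v(x)-H\theta^L\ge f(x)-\varepsilon.$$

Thus (1) holds.

For the size in (i), take $k=1$. Then $L$ and $J$ are $O(\log(1/\varepsilon))$, and $|\mathcal R|=O(L^{2n+2})$. By the choice of $w$ and Lemma 8, $\theta^{-w}=O(L^{a_1+2})$. By (6),

$$|\Sigma|^{w+1}=O\big(L^{2(n+2)^2(a_1+2)}\big).$$

Substitution in (14) gives an exponent depending only on $n$. This proves (i).

The constants depend on $f$ only through the normalization (2), the number $\kappa$, and the evaluation circuit. For polynomials as in (ii), all three are controlled by $n$ and $d$. This proves (ii).

For fixed $n$ and $d$, the set $\Sigma$ and the table $\Gamma\mapsto N$ are fixed finite objects. The rounded coefficients of a rational polynomial, the circuits, and the systems (9)–(13) can all be written down in polynomial time. This proves (iii). □

## 10. Theoretical comparison with the classical master program

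Two standard estimates show what the auxiliary variables achieve. Suppose that $f$ is not affine. Then its second derivative is bounded away from zero along some segment of $X$. An affine minorant is within $\varepsilon$ of $f$ only on a part of that segment of length $O(\sqrt\varepsilon)$. An $\varepsilon$-outer-approximation made of linearizations, as in [9], therefore needs $\Omega(\varepsilon^{-1/2})$ of them. Measured in the number of accurate digits, Theorem 1 replaces exponential size by polynomial size.

The same argument shows that every $\varepsilon$-outer-approximation has $\Omega(\varepsilon^{-1/2})$ facets. A system with $r$ inequalities defines at most $2^r$ nonempty faces, and projection does not increase their number. Hence

$$r\ge\tfrac12\log(1/\varepsilon)-O(1).$$

For every non-affine function covered by Theorem 1, the least possible size thus lies between two powers of $\log(1/\varepsilon)$.

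## 11. Conclusions

An outer-approximation of polylogarithmic size has been constructed for every function of a fixed number of variables that is convex on a polytope and analytic near it. A convex MINLP assembled from such terms can therefore be replaced, within a tolerance $\varepsilon$, by one MILP with the same integer variables, at a cost per term that is polynomial in $\log(\nu/\varepsilon)$. For polynomial programs of fixed degree with a fixed number of continuous variables, a master program of polynomial size identifies an exactly optimal integer assignment.

The constants and the exponent are very large, and the construction is not proposed as a practical method. No polynomial dependence on the number of variables in a single term is claimed. It remains open whether the exponent can be taken to be 1, as it can for quadratic functions, and whether the thresholds can be chosen deterministically in polynomial time.
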